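# Asymptotically Optimal Trade-offs for Normalized Overlapping Cuts under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ameranis et al. (2022) score an overlapping partition of a graph by two ratios, one for shared vertices and one for cut edges. We ask which pairs of ratios can be reached in polynomial time when some partition has overlap $\epsilon$ and edge cut $\phi$. We consider graphs whose degrees are bounded by the vertex measure, normalize by the product of the two side measures, and let $\epsilon+\phi\to0$. In this setting, assuming the Small-Set Expansion Hypothesis, we find the threshold up to a factor $1+o(1)$. For an overlap $\epsilon'$ and a cut $\phi'$ of order $\sqrt{\epsilon+\phi}$, the attainable region is

$$\phi'+\lambda\epsilon'\ \ge\ \frac{2}{\sqrt\pi}\sqrt{I(\lambda)^2\,\epsilon+4J(\lambda)\,\phi}\qquad\text{for all }\lambda\in(0,1/2],$$

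where $I$ is the Gaussian isoperimetric function and $J$ is the least concave majorant of $I^2$. This also gives the optimal Cheeger-type constant for normalized hybrid cuts. For the original objectives, which divide by the smaller side, our two bounds are within a factor $\sqrt{2\ln2}<1.18$, and they meet as the promised cluster becomes small.

## 1. Introduction

Communities in real networks share members, and a few shared vertices may account for most of the edges between two communities. Ameranis et al. (2022) model this by covering the vertex set with two sets $S,T$, and charging separately for the overlap $S\cap T$ and for the edges between $S\setminus T$ and $T\setminus S$. Their $\epsilon$-ORC problem minimizes the edge ratio under a budget $\epsilon$ on the overlap ratio. Their $\lambda$-HCUT problem instead buys overlap at price $\lambda$.

For $\epsilon$-ORC, they state a bi-criterion guarantee with an $O(\log|V|)$ loss in the edge ratio and, for unit vertex weights, a factor $2$ loss in the overlap. The two losses can be traded against each other, since an algorithm that shares more vertices can cut fewer edges. This leads to the following question.

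> **Question 1.** *A graph has a partition with overlap $\epsilon$ and edge cut $\phi$. If a polynomial-time algorithm may use overlap $\epsilon'$, what is the smallest edge cut it can guarantee?*

**The trade-off curve.** We answer Question 1 to first order for small $\epsilon,\phi$ and for $\epsilon'=O(\sqrt{\epsilon+\phi})$, with the normalization of Section 3. The algorithm is unconditional. The matching lower bound assumes the Small-Set Expansion Hypothesis (SSEH).

One consequence is that exceeding the overlap budget by a constant factor gains nothing to first order. However small the constant $\phi>0$ is, the best guarantee on the edge cut remains of order $\sqrt\epsilon$. Overlap starts to help only when it reaches order $\sqrt\epsilon$.

**Techniques.** There are two main technical contributions:

- A rounding scheme in which each vertex has its own buffer around a random hyperplane. The width of the buffer is an affine function of the vertex's fractional membership in the overlap.
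- A reduction from small-set expansion that loses no constant factor when the planted cluster is small. Its output has two weakly joined layers. The planted boundary consists essentially of vertices in one layer and of edges in the other.

## 2. Related work

**Overlapping and hybrid cuts.** Metric relaxations give $O(\sqrt{\log|V|})$-approximations for vertex separators (Feige et al., 2008) and for polymatroidal cut functions (Chen et al., 2023). Kolmogorov & Spalding-Jamieson (2026) use a relaxation with both vertex and edge variables, as we do. Papp et al. (2026) show that balanced partitioning with a strict limit on replication has no finite approximation ratio unless P = NP.

**Cheeger-type guarantees.** The closest results are those of Raghavendra, Steurer & Tulsiani (2012) and Louis, Raghavendra & Vempala (2013). Under SSEH, they prove gaps of $\phi$ versus $\Omega(\sqrt\phi)$ for balanced edge cuts, and $\epsilon$ versus $\Omega(\min\{1,\sqrt{\epsilon\log d}\})$ for vertex expansion in graphs of degree $d$. Each concerns one criterion and is tight up to an unspecified constant. Further algorithms for vertex expansion appear in Kwok et al. (2022) and Spalding-Jamieson (2026).

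Makarychev et al. (2024) show that a buffer of relative size $\epsilon'$ allows a cut of ratio $O(\lambda_2/\epsilon')$, where $\lambda_2$ is the spectral gap. Ghoshal & Lee (2023) lift integrality gaps to SSEH-hardness for Boolean problems with a global constraint, with multiplicative losses. We know of no earlier determination of the two-criterion curve.

**Borrowed ideas.** We round with random hyperplanes (Goemans & Williamson, 1995), after removing an easy case by sweeps, as in Arora et al. (2009). We obtain balance from low average correlation, as in Raghavendra & Tan (2012). Our reduction uses unordered tuples and the decoding method of Raghavendra & Steurer (2010) and Raghavendra et al. (2012). A Markov chain with rare intermediate states was used for vertex expansion by Louis et al. (2013).

## 3. Objectives and the Threshold Function

Let $G=(V,E,w,\mu)$ have edge weights $w$ and a positive vertex measure $\mu$. All graphs are *normalized*: $\mu(V)=1$ and $\sum_u w_{uv}\le\mu_v$ for every $v$. Any instance can be rescaled to this form. Equality gives the degree measure, and we fill any slack with self-loops, which our hard instances use. Then $w$ is a symmetric distribution on ordered pairs, written $u\sim v$, with marginals $\mu$. Other random vertices are independent samples from $\mu$.

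For an overlapping partition $[S,T]$, meaning $S\cup T=V$, write $L=S\setminus T$, $C=S\cap T$ and $R=T\setminus S$. Define

$$\nu_V=\frac{\mu(C)}{\mu(S)\mu(T)},\qquad \nu_E=\frac{w(L,R)}{\mu(S)\mu(T)},\qquad \nu_\lambda=\nu_E+\lambda\nu_V .$$

The ratios $q_V,q_E,q_\lambda$ of Ameranis et al. have denominator $\min\{\mu(S),\mu(T)\}$. Thus $q=\nu\cdot\max\{\mu(S),\mu(T)\}$, and $q\le\nu\le2q$. An *$(\epsilon,\phi)$-partition* is one with $\nu_V\le\epsilon$ and $\nu_E\le\phi$. Throughout, $s=\sqrt{\epsilon+\phi}$.

SSEH (Raghavendra & Steurer, 2010) says that for each $\eta>0$ there is $\delta>0$ for which the following problem is NP-hard: distinguish graphs in which some set of measure $\delta$ has conductance at most $\eta$ from graphs in which all such sets have conductance at least $1-\eta$. As our algorithms are randomized, we take the hypothesis to include NP $\not\subseteq$ BPP.

### 3.1. The Threshold Function

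Let $Z$ be a standard Gaussian. Define $t(p)$ by $\Pr[Z>t(p)]=p$, let $I(p)$ be the Gaussian density at $t(p)$, and let $h(p)=I(p)^2/p$.

**Lemma 1.** *The function $h$ is strictly concave on $(0,1/2]$ and has its maximum $h^*$ at an interior point $\lambda^*$. The function*

$$J(\lambda)=\begin{cases}h^*\lambda,&0\le\lambda\le\lambda^*,\\ I(\lambda)^2,&\lambda^*\le\lambda\le1/2\end{cases}$$

*is concave, continuously differentiable and at least $I^2$.*

The proof is in Appendix C. Numerically, $\lambda^*\approx0.270$ and $h^*\approx0.405$. The threshold function is

$$F_\lambda(\epsilon,\phi)=\frac2{\sqrt\pi}\sqrt{I(\lambda)^2\epsilon+4J(\lambda)\phi}.$$

Primes on $F$ and $M$ denote derivatives in $\lambda$. In proofs we use

$$X=\epsilon/2,\qquad Y=2\phi,\qquad M=\sqrt{I(\lambda)^2X+J(\lambda)Y},\qquad F_\lambda=\frac{4M}{\sqrt{2\pi}}.\tag{1}$$

## 4. Matching Upper and Lower Bounds

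**Theorem 2.** *Fix $\lambda\in(0,1/2]$ and $\zeta>0$. There are $s_0>0$ and a randomized polynomial-time algorithm with the following guarantee. Given $\epsilon,\phi\ge0$ with $0<s\le s_0$, and a normalized graph that has an $(\epsilon,\phi)$-partition, it finds with probability at least $2/3$ a partition with*

$$\nu_V\le F'_\lambda+\zeta s,\qquad \nu_E\le F_\lambda-\lambda F'_\lambda+\zeta s.$$

*The ratios $q_V,q_E$ of this partition are at most half of these bounds.*

For $m\in(0,1/2]$, let $\ell(m)=\frac1m\ln\frac1{1-m}$. Note that $\ell(m)\to1$ as $m\to0$.

**Theorem 3.** *Assume SSEH. Fix $\lambda,m\in(0,1/2]$ and $\zeta\in(0,1)$. There is $s_0>0$ such that, for all constants $\epsilon\ge0$ and $\phi>0$ with $s\le s_0$, no randomized polynomial-time algorithm does the following. Given a normalized graph that has an $(\epsilon,\phi)$-partition $[S,T]$ with $|\mu(S)-m|\le\zeta$, it finds with probability at least $2/3$ a partition with*

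$$\nu_\lambda\le(1-\zeta)\,F_\lambda(\epsilon,\phi)/\sqrt{\ell(m)}.$$

The output in Theorem 3 is not required to be balanced. Together, the two theorems answer Question 1.

**Corollary 4.** *Fix $x\ge0$ and $y,\alpha,\beta>0$. Consider the task of finding an $(\alpha\delta,\beta\delta)$-partition in a normalized graph that has an $(x\delta^2,y\delta^2)$-partition. For all sufficiently small constants $\delta>0$:*

- *(a) If $\beta+\lambda\alpha>F_\lambda(x,y)$ for all $\lambda\in(0,1/2]$, the task can be solved in randomized polynomial time.*
- *(b) If $\beta+\lambda\alpha<F_\lambda(x,y)$ for some $\lambda\in(0,1/2]$, then under SSEH it cannot.*

### 4.1. Rounding with Vertex-Dependent Buffers

The relaxation has vectors $x_v$ and scalars $a_v\ge0$ and $c_{uv}=c_{vu}\ge0$. With $d_{uv}=\|x_u-x_v\|^2$, its constraints are

$$\begin{aligned}
&\mathbb E\,x_v=0,\qquad \mathbb E\|x_v\|^2=1,\\
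&d_{uv}\le a_u+a_v+c_{uv}&&\text{for all edges }uv,\\
&|\langle x_z,x_u-x_v\rangle|\le2d_{uv}&&\text{for all }z,u,v,\\
&2\,\mathbb E\,a_v\le X/(1-\epsilon)^2,\qquad \mathbb E_{u\sim v}\,c_{uv}\le Y/(1-\epsilon)^2 .
\end{aligned}\tag{2}$$

An edge of squared length $d$ jumps over a buffer of width $B\ge0$ with probability roughly proportional to

$$\psi(d,B)=\mathbb E(\sqrt d\,Z-B)_+=\max_{0\le p\le1/2}\big(\sqrt d\,I(p)-pB\big).\tag{3}$$

Widths are assigned to vertices, so they cannot be tuned edge by edge. The next lemma provides a single affine rule that works for all edges.

**Lemma 5.** *For $\lambda\in(0,1/2]$ and $X,Y\ge0$ not both zero, there are explicit $\omega_0,\omega_1,e_0,e_1,e_2\ge0$ such that*

$$\psi(a+c,\ \omega_0+\omega_1a)\le e_0+e_1a+e_2c\qquad\text{for all }a,c\ge0,$$

$$\omega_0+\omega_1X=M',\qquad e_0+e_1X+e_2Y=M-\lambda M'.$$

*For fixed $\lambda$, we have $\omega_0=O(s)$ and $\omega_1=O(1/s)$.*

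**Algorithm 1** `BufferRound`

1. Solve (2).
2. Sweep the function $v\mapsto\|x_v\|^2$ and, for each $z$, the function $v\mapsto\langle x_z,x_v\rangle$. If some threshold cut has $\nu_E\le s^{5/4}$, return it.
3. Let $\theta=s^{1/20}$. Call $v$ *typical* if $|\|x_v\|^2-1|\le\theta$ and $a_v\le s^2/\theta^4$. Set $b_v=\omega_0/2+\omega_1a_v$ for typical $v$, and $b_v=0$ otherwise.
4. Draw a standard Gaussian vector $g$ and an independent standard Gaussian $Z$. Set $g_v=\langle g,x_v\rangle+\theta Z$. Let $L=\{v:g_v>b_v\}$, let $R=\{v:g_v<-b_v\}$, and let $C$ be the rest.
5. Repeat step 4 up to $O(1/\zeta)$ times, and return a partition that meets the bounds of Theorem 2.

Appendix A gives the analysis. All estimates allow an error $o(s)$, so we suppress the usual numerical precision issues.

### 4.2. The Two-Layer Reduction

Theorem 3 rests on the following gap problem. "SSE-hard" means NP-hard assuming SSEH.

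**Theorem 6.** *Fix $\lambda,m\in(0,1/2]$ and $\zeta>0$. For all constants $\epsilon\ge0$ and $\phi>0$ with $s$ sufficiently small, it is SSE-hard to distinguish the following cases for a normalized graph $H$.*

- *Yes: some partition has $|\mu(S)-m|\le\zeta$, $\nu_V\le(1+\zeta)\ell(m)\epsilon$ and $\nu_E\le(1+\zeta)\ell(m)\phi$.*
- *No: every partition with $\mu(S),\mu(T)\ge\zeta$ has $\nu_\lambda\ge(1-\zeta)F_\lambda(\epsilon,\phi)$.*

The two layers of $H$ correspond to the two terms in $M^2$. The first uses the whole overlap allowance and the second uses the whole edge allowance. Their sizes are chosen so that, in the No case, both are equally expensive to cut at price $\lambda$. Appendix B proves Theorem 6 and then removes its balance condition.

## 5. Consequences

Corollaries 4, 7 and 8 are proved in Appendix C.

**Hybrid cuts.** Let $\Lambda(\lambda)=\frac2{\sqrt\pi}\max\{h(\lambda),4J(\lambda)\}^{1/2}$.

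**Corollary 7.** *Fix $\lambda\in(0,1/2]$ and $\zeta>0$, and let $\xi>0$ be a sufficiently small constant. In a normalized graph with $\min\nu_\lambda\le\xi$, one can find a partition with $\nu_\lambda\le(1+\zeta)\Lambda(\lambda)\sqrt\xi$ in randomized polynomial time. Under SSEH, the factor $1+\zeta$ cannot be replaced by $1-\zeta$.*

The two terms in $\Lambda$ cross near $\lambda=0.249$. Below this price the hardest planted boundaries consist of vertices, and above it they consist of edges.

**The original denominators.**

**Corollary 8.** *Replace $\nu$ by $q$ in both the promise and the target of Corollary 4. Then (a) holds with $F_\lambda/\sqrt2$ in place of $F_\lambda$, and (b) holds with $F_\lambda/(2\sqrt{\ln2})$. If the promised partition also has a side of measure at most a fixed $m\le1/2$, then (a) holds with $F_\lambda/(2\sqrt{1-m})$ and (b) holds with $F_\lambda/2$.*

We leave open the remaining factor $\sqrt{2\ln2}$ for balanced planted partitions.

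**The two ends of the curve.** The boundary in Corollary 4 is $\beta=\max_\lambda(F_\lambda-\lambda\alpha)$. By (3), as $y\to0$ it tends to

$$\beta=\frac{2\sqrt x}{\sqrt\pi}\ \mathbb E\Big(Z-\frac{\sqrt\pi\,\alpha}{2\sqrt x}\Big)_+ .$$

For $x=0$ and $\alpha\ge1.39\sqrt y$, it is $\beta=4h^*y/(\pi\alpha)$. So extra overlap reduces the cut at a Gaussian rate when the planted boundary consists of vertices, and only at rate $1/\alpha$ when it consists of edges.

**Constant violation of the budget.** Theorem 3 is uniform in the ratio $\phi/\epsilon$. Take $\lambda=1/2$ and $m$ small. Under SSEH, an algorithm restricted to overlap $O(\epsilon)$ cannot guarantee an edge cut below $(\sqrt2/\pi-o(1))\sqrt\epsilon$, however small the constant $\phi>0$ is. For $\phi=o(\epsilon)$, Algorithm 1 attains this value to first order with no overlap.

The case $\phi=0$ bears on Theorem 3 of Ameranis et al. With unit vertex weights, that statement would turn a vertex separator with $q_V\le\epsilon$ into an efficiently found one with $q_V\le2\epsilon$. Under SSEH, this is already excluded by Louis et al. (2013, Theorem 1.4). The flow certificate behind the statement controls $q_E+\lambda q_V$, so its logarithmic loss also affects the overlap. This remark does not concern their guarantee for $\lambda$-HCUT.

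## A. Analysis of `BufferRound`

In all appendices, asymptotic notation refers to $s\to0$. Implied constants depend only on $\lambda$, $m$ and $\zeta$. In particular, $M$ is of order $s$.

### A.1. Proof of Lemma 5

Write $I,t,h,h'$ for the values at $\lambda$. By (3), the first claim amounts to showing, for $p\in(0,1/2]$, that

$$\sqrt{a+c}\;I(p)\le(e_0+p\omega_0)+(e_1+p\omega_1)a+e_2c.\tag{4}$$

*Case $\lambda\ge\lambda^*$.* Let $D=X+Y$, so that $M=I\sqrt D$ and $M'=t\sqrt D$. Set

$$\omega_0=t\sqrt D,\qquad\omega_1=0,\qquad e_0=\sqrt D\,(I/2-\lambda t),\qquad e_1=e_2=\frac I{2\sqrt D}.$$

Here $e_0\ge0$ because $h'\le0$, and the two identities are immediate. By Lemma 1,

$$I(p)^2\le J(p)\le I^2+2It(p-\lambda)=4e_1(e_0+p\omega_0).$$

The AM–GM inequality now gives (4).

*Case $\lambda<\lambda^*$.* Here $M^2=\lambda(hX+h^*Y)$. Set

$$\omega_0=\frac M{2\lambda},\qquad\omega_1=\frac{\lambda h'}{2M},\qquad e_0=0,\qquad e_1=\frac{\lambda(h-\lambda h')}{2M},\qquad e_2=\frac{\lambda h^*}{2M}.$$

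These are nonnegative, since $h$ is concave, nonnegative and increasing at $\lambda$. Differentiating $M^2$ gives $M'=\omega_0+\omega_1X$. Also,

$$e_1X+e_2Y=M/2-\lambda\omega_1X=M-\lambda M'.$$

Concavity gives $h(p)\le h+h'(p-\lambda)=4\omega_0(e_1+p\omega_1)$. Moreover, $h(p)\le h^*=4\omega_0e_2$. Hence

$$(a+c)I(p)^2=(a+c)\,p\,h(p)\le4p\omega_0\big[(e_1+p\omega_1)a+e_2c\big],$$

and AM–GM gives (4). In both cases, the bounds on $\omega_0$ and $\omega_1$ follow from the formulas. □

### A.2. Feasibility and the sweeps

Take an $(\epsilon,\phi)$-partition, and let $\sigma$ equal $1,0,-1$ on $L,C,R$ respectively. Its variance satisfies

$$\Sigma\ge4\mu(L)\mu(R)\ge4(1-\epsilon)^2\mu(S)\mu(T).$$

Set $x_v=(\sigma_v-\mathbb E\sigma)/\sqrt\Sigma$. Set $a_v=1/\Sigma$ on $C$ and $c_{uv}=4/\Sigma$ on edges between $L$ and $R$, with zeros elsewhere. The third line of (2) holds because $|\sigma_z-\mathbb E\sigma|\le2$ and $|\sigma_u-\sigma_v|\le(\sigma_u-\sigma_v)^2$. The fourth holds because $2\mathbb E a_v=2\mu(C)/\Sigma$ and $\mathbb Ec_{uv}=8w(L,R)/\Sigma$. The first two are immediate, so (2) is feasible.

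Every solution has $\mathbb E_{u\sim v}d_{uv}=O(s^2)$.

**Lemma 9.** *If step 2 returns nothing, then $\mathbb E_v|\|x_v\|^2-1|=O(s^{3/4})$ and $\mathbb E_{z,v}\langle x_z,x_v\rangle^2=O(s^{3/2})$.*

*Proof.* Let $f$ be a swept function, or a strictly increasing function of one. Integrating over thresholds gives

$$\mathbb E_{v,v'}|f(v)-f(v')|\le s^{-5/4}\,\mathbb E_{u\sim v}|f(u)-f(v)|.\tag{5}$$

The left side is at least the mean deviation of $f$ from its mean, and also from its median. Put $\eta=2s^{-5/4}\mathbb E_{u\sim v}d_{uv}=O(s^{3/4})$.

By (2), $|\|x_u\|^2-\|x_v\|^2|\le4d_{uv}$, so (5) gives the first claim. The function $k_z(v)=\langle x_z,x_v\rangle$ has mean zero, so (5) also gives

$$\mathbb E_v|k_z(v)|\le\eta\qquad\text{for every }z.\tag{6}$$

Now take $f_z=k_z|k_z|$. By (6), its median has absolute value at most $4\eta^2$. Furthermore,

$$|f_z(u)-f_z(v)|\le2d_{uv}\big(|k_z(u)|+|k_z(v)|\big).$$

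Since $k_z(u)=k_u(z)$, (6) shows that the right side averages over $z$ to at most $4\eta d_{uv}$. By (5), $\mathbb E_{z,v}|f_z(v)|\le2\eta^2+4\eta^2$. □

### A.3. Proof of Theorem 2

Lemma 5 shows that $F'_\lambda$ and $F_\lambda-\lambda F'_\lambda$ are nonnegative. A cut returned in step 2 therefore meets all the bounds when $s$ is small. So assume that Lemma 9 applies. By Markov's inequality, the atypical vertices have measure $O(\theta^4)$. Call a pair $u,v$ *correlated* if $|\langle x_u,x_v\rangle|>\theta$. Correlated pairs have product measure $O(s^{3/2}/\theta^2)$.

*Overlap.* Let $p_v=\Pr[v\in C]$. This is zero for atypical $v$. For typical $v$, we have $b_v=O(s/\theta^4)$ and $p_v=(1+O(\theta))\,2b_v/\sqrt{2\pi}$. By (2) and Lemma 5,

$$\mathbb E\,\mu(C)\le M'/\sqrt{2\pi}+o(s).$$

If $u,v$ are typical and not correlated, the joint density of $(g_u,g_v)$ is at most $(1+O(\theta))/(2\pi)$. Hence $\Pr[u,v\in C]\le(1+O(\theta))p_up_v$. For correlated pairs we use $\Pr[u,v\in C]\le p_u=O(s/\theta^4)$. Therefore

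$$\operatorname{Var}\mu(C)=O(\theta s^2)+O(s^{5/2}/\theta^6)=o(s^2).$$

By Chebyshev's inequality, $\mu(C)\le M'/\sqrt{2\pi}+o(s)$ with probability $1-o(1)$.

*Balance.* The measure of $\{v:g_v>0\}$ has mean $1/2$. Its variance is $o(1)$, because $g_u$ and $g_v$ have correlation $O(\theta)$ for all but an $o(1)$ measure of pairs. So, with probability $1-o(1)$, both $\mu(S)$ and $\mu(T)$ are $1/2+o(1)$.

*Cut edges.* An edge with $d_{uv}=0$ is never cut. For any other edge, condition on $D=g_u-g_v$, which has law $N(0,d_{uv})$. The event $u\in L,\ v\in R$ says that $b_u<g_u<D-b_v$. Hence

$$\Pr[u\in L,\ v\in R]\le\frac{\psi(d_{uv},b_u+b_v)}{\sqrt{2\pi\Sigma_{uv}}},\qquad\Sigma_{uv}=\|x_u\|^2+\theta^2-\frac{\langle x_u,x_u-x_v\rangle^2}{d_{uv}},$$

where $\Sigma_{uv}$ is the conditional variance of $g_u$. We have $\Sigma_{uv}\ge\theta^2$ by Cauchy–Schwarz, and $\Sigma_{uv}\ge\|x_u\|^2-4d_{uv}$ by (2).

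Edges with an atypical endpoint or with $d_{uv}>\theta$ have total weight $O(\theta^4)$. Since $\psi(d,B)\le\sqrt d$, Cauchy–Schwarz bounds their contribution by $\theta^{-1}\cdot O(s\theta^2)=o(s)$.

Every remaining edge has $\Sigma_{uv}\ge1-5\theta$. As $\psi$ is increasing in $d$, Lemma 5 gives

$$\psi(d_{uv},b_u+b_v)\le e_0+e_1(a_u+a_v)+e_2c_{uv}.$$

Averaging over edges yields $\mathbb E\,w(L,R)\le(M-\lambda M')/\sqrt{2\pi}+o(s)$.

This mean is $O(s)$. By Markov's inequality, with probability $\Omega(\zeta)$ the cut weight exceeds it by at most $\zeta s/8$. For small $s$, the overlap, balance and cut events thus hold together with probability $\Omega(\zeta)$. Dividing by $1/4+o(1)$ gives the bounds on $\nu$, by (1). Dividing by $1/2+o(1)$ gives the bounds on $q$. □

## B. Hardness

### B.1. Tools

We use two published results. The first is Theorem 3.5 of Raghavendra et al. (2012), weakened to what we need.

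**Fact 10.** *For every sufficiently small $\eta>0$, every integer $q\ge2$ and every $\gamma_0>0$, it is SSE-hard to distinguish the following cases for a weighted graph $G_0$ on $V_0$, with random edge $(a,b)$ and stationary measure $\mu_0$.*

- *Yes: some $U$ has $\mu_0(U)=1/q$ and $\Pr[a\in U,\ b\notin U]\le2\eta/q$.*
- *No: every $U$ has $\Pr[a,b\in U]\le\mathrm{Stab}_\eta(\mu_0(U))+\gamma_0$.*

*Here $\mathrm{Stab}_\eta(p)$ is the probability that two standard Gaussians with correlation $1-\eta/2$ both exceed $t(p)$.*

We use only that $\mathrm{Stab}_\eta(p)/p\to0$ as $p\to0$.

For standard Gaussians with correlation $\rho$, let $\Gamma_\rho(l,r)=\Pr[Z_1>t(l),\ Z_2<-t(r)]$. This function is 1-Lipschitz in each argument. The second result is the lower bound in Theorem 3.1 of Dinur et al. (2009).

**Fact 11.** *Let $P$ be a reversible chain on a finite set $\Omega$, with positive rational stationary distribution, whose nontrivial eigenvalues have maximum modulus $\rho<1$. For each $\gamma>0$ there are $\tau>0$ and $\Delta\in\mathbb N$ such that the following holds for all $N$. If all degree-$\Delta$ influences of $f,g:\Omega^N\to[0,1]$ are below $\tau$, then*

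$$\langle f,P^{\otimes N}g\rangle\ge\Gamma_\rho(\mathbb Ef,\mathbb Eg)-\gamma.$$

The published statement assumes a uniform stationary distribution. Splitting states into copies of equal mass reduces to that case, and preserves influences and nonzero eigenvalues. Recall that degree-$\Delta$ influences are convex in $f$. For $[0,1]$-valued $f$, each is at most $1$ and their sum is at most $\Delta$.

**Lemma 12.** *For all $k\ge1$ and $\chi>0$ there is $D=D(k,\chi,\eta)$, independent of $q$ and $\gamma_0$, such that in the No case all $f,g:V_0^k\to[0,1]$ satisfy*

$$\mathbb E\,f(a)g(b)\le\chi(\mathbb Ef+\mathbb Eg)+D(\mathbb Ef\cdot\mathbb Eg+\gamma_0),$$

*where $(a_1,b_1),\dots,(a_k,b_k)$ are independent random edges.*

*Proof.* Let $k=1$. Choose $\delta>0$ such that $\mathrm{Stab}_\eta(p)\le\chi p$ for $p\le2\delta$. First let $f,g$ indicate sets. If both sets have measure at most $\delta$, apply the No condition to their union. Otherwise, the left side is at most $\min\{\mathbb Ef,\mathbb Eg\}\le\mathbb Ef\cdot\mathbb Eg/\delta$. Integrating over the level sets of $f$ and $g$ gives the general case, with $D=1/\delta$.

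For $k>1$, apply the case $k=1$ to the last coordinate, with parameter $\chi/2$ and constant $D_1$. This gives the bound

$$\tfrac\chi2(\mathbb Ef+\mathbb Eg)+D_1(\mathbb E[\bar f\bar g]+\gamma_0),$$

where bars denote averages over the last coordinate. Apply induction to $\bar f,\bar g$ with parameter $\chi/(2D_1)$. □

**Lemma 13.** *Let $l,r\ge0$ with $l+r\le1$, let $p\in(0,1/2]$, and let $d=2(1-\rho)$ with $\rho\in(0,1)$. Then*

$$\Gamma_\rho(l,r)+p(1-l-r)\ge\frac4{\sqrt{2\pi}}\sqrt d\,I(p)\,lr-d.$$

*Proof.* The standard Gaussian $Z_3=(Z_1-Z_2)/\sqrt d$ has correlation $\sqrt d/2$ with each of $Z_1$ and $-Z_2$. Let $\mathcal A_1,\mathcal A_2$ be the two events defining $\Gamma_\rho$, and let $\mathcal A_3=\{Z_3>t(p)\}$. Then

$$\Gamma_\rho(l,r)\ge\Pr[\mathcal A_1\cap\mathcal A_3]+\Pr[\mathcal A_2\cap\mathcal A_3]-p.$$

The Hermite expansion gives $\Pr[\mathcal A_1\cap\mathcal A_3]\ge lp+\frac{\sqrt d}2I(l)I(p)-d/4$, and likewise for $\mathcal A_2$ with $r$ in place of $l$.

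Finally, let $t=|t(l)|$. A square contains its inscribed disk, so

$$4l(1-l)=1-\Pr[|Z|\le t]^2\le e^{-t^2/2}=\sqrt{2\pi}\,I(l).$$

Thus $I(l)\ge4lr/\sqrt{2\pi}$, and the same holds for $I(r)$. □

### B.2. The construction

With $I=I(\lambda)$ and $J=J(\lambda)$, set

$$p_0=\min\Big\{1,\frac\lambda{\lambda^*}\Big\},\quad\kappa_1=\frac{M^2}{I^2},\quad\kappa_2=\frac{M^2}{2p_0J},\quad\pi_1=\frac{I^2X}{M^2},\quad\pi_2=\frac{JY}{M^2}.$$

Then $\pi_1+\pi_2=1$, both $\kappa_j$ are of order $s^2$, and

$$2\pi_1\kappa_1=\epsilon,\qquad\pi_2p_0\kappa_2=\phi,\qquad p_0\,I(\lambda/p_0)^2=J.\tag{7}$$

Let $k=\lceil s^{-4}\rceil$, $\eta=s\phi$ and $K=\ln\frac1{1-m}$. All probabilities may be replaced by rationals within a factor $1+o(1)$, which affects none of the conclusions. Take $G_0$ from Fact 10 and set $N=\lfloor Kq\rfloor$. The constants $q\ge1/s$ and $\gamma_0$ are fixed in the proof of Lemma 14.

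**Two chains.** Let $\Omega=[k]\cup[k]^2$. The chain $P_1$ moves as follows.

- From $j$, it stays with probability $1-\kappa_1$. Otherwise it picks a uniform $j'$ and moves to $(j,j')$ or $(j',j)$ with equal probability.
- From $(j,j')$, it moves to $j$ or $j'$ with equal probability.

This chain is reversible. Its stationary distribution gives total mass $\kappa_1/(1+\kappa_1)$ to the pairs, and is uniform on each of the two parts of $\Omega$. The chain $P_2$ resamples from this distribution with probability $\kappa_2$, and otherwise stays.

Let $\rho_j$ be the largest modulus of a nontrivial eigenvalue of $P_j$. Clearly $\rho_2=1-\kappa_2$. For $P_1$, functions on $\Omega$ decompose into three kinds of invariant subspaces.

- Functions constant on each part give the eigenvalues $1$ and $-\kappa_1$.
- For mean-zero $f$ on $[k]$, take the span of $f(j)$, supported on $[k]$, and $(f(j)+f(j'))/2$, supported on pairs. It gives the roots of $\rho^2-(1-\kappa_1)\rho-\kappa_1/2$.
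- The orthogonal complement of these spaces is mapped to zero.

Hence $2(1-\rho_1)=(1+o(1))\kappa_1$.

**Vertices.** A *block* is an element of $V_0^k$, and an *array* is a sequence of $N$ blocks. Random blocks and arrays have independent entries with law $\mu_0$. A block $b$ and a state $x\in\Omega$ determine a *cell* $b[x]$. It is the single entry $b_j$ if $x=j$, and the pair $(b_j,b_{j'})$ if $x=(j,j')$.

For an array $B$ and $x\in\Omega^N$, let $B[x]$ be the *unordered* multiset of the cells $B_i[x_i]$. Let $\mu_W$ be its law for random $B$ and stationary $x$, and let $W$ be the support.

**Edges.** To *perturb* an array, treat its blocks independently. With probability $\eta$, replace the block by a fresh random one. Otherwise, let each of its entries take an independent random-walk step in $G_0$.

For $j=1,2$, define a distribution $\mathcal E_j$ on $W^2$ as follows. Draw an array $A$ and two independent perturbations $B,B'$ of it. Draw a stationary transition $(x,x')$ of $P_j^{\otimes N}$. Output $(B[x],B'[x'])$. This distribution is symmetric with marginals $\mu_W$.

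The graph $H$ has vertex set $W\times\{1,2\}$ and measure $\mu=\mu_W\times\pi$. A layer of measure zero is dropped. A random edge is drawn as follows.

- With probability $\sqrt s$, output a *switching edge* $((u,j),(u,j'))$, where $u\sim\mu_W$ and $j,j'\sim\pi$ are independent.
- Otherwise, draw a layer from $\pi$. In layer 1, draw the edge from $\mathcal E_1$. In layer 2, draw it from $\mathcal E_2$ with probability $p_0$, and otherwise output a loop at a vertex drawn from $\mu_W$.

The graph $H$ is normalized. It can be built in polynomial time, since $k$ and $N$ are constants.

### B.3. Completeness

Let $U$ be the set from the Yes case.

- In layer 1, $L_1$ consists of the multisets having a single cell in $U$. The set $C_1$ consists of the other multisets having a pair cell with an entry in $U$. The rest is $R_1$.
- In layer 2, $L_2$ consists of the multisets having a cell whose first (or only) entry is in $U$. The rest is $R_2$.

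Since $L_1\subseteq L_2\subseteq L_1\cup C_1$, no switching edge is cut. The cells are independent, so

$$\mu_W(L_2)=1-(1-1/q)^N=m+o(1),$$

$$\mu_W(C_1)\le N\cdot\frac{2\kappa_1}q\Big(1-\frac1{(1+\kappa_1)q}\Big)^{N-1}=(1+o(1))\,2\kappa_1K(1-m).$$

Fix a position in the array. By comparison with the entry of $A$ there, the probability that the entry of $B$ is in $U$ and the entry of $B'$ is not is at most $6\eta/q$. Every state reachable from $j$ in one step of $P_1$ still contains the index $j$. Hence

$$\mathcal E_1(L_1\times R_1)\le6\eta N/q=o(\phi).$$

For an edge in $L_2\times R_2$, the first entry of some cell leaves $U$, and no other cell of the second endpoint has its first entry in $U$. Hence

$$\mathcal E_2(L_2\times R_2)\le N\cdot\frac{\kappa_2+6\eta}q\,(1-1/q)^{N-1}=(1+o(1))\,\kappa_2K(1-m)+o(\phi).$$

We have $\mu(S)=m+o(1)$ and $\mu(T)=1-m+o(1)$. Now (7) and $K/m=\ell(m)$ give the Yes case of Theorem 6.

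### B.4. Soundness

**Lemma 14.** *The constants $q$ and $\gamma_0$ can be chosen so that, in the No case, all $L,R\subseteq W$ and $j\in\{1,2\}$ satisfy*

$$\mathcal E_j(L\times R)\ge\Gamma_{\rho_j}(\mu_W(L),\mu_W(R))-7s^2.$$

*Proof.* Let $f_B(x)=\mathbf 1[B[x]\in L]$, and let $\bar f_A=\mathbb E[f_B\mid A]$, where $B$ is a perturbation of $A$. Define $\bar g_A$ from $R$ in the same way. Then

$$\mathcal E_j(L\times R)=\mathbb E_A\langle\bar f_A,P_j^{\otimes N}\bar g_A\rangle.$$

Choose $\tau$ and $\Delta$ so that Fact 11 holds for both chains with $\gamma=s^2$.

*The means concentrate.* For a function $f$ on cells, let $(Qf)(b)=\mathbb E_xf(b[x])$. With $x,x'$ independent stationary states,

$$\operatorname{Var}(Qf)=\mathbb E_{x,x'}\operatorname{Cov}_b\big(f(b[x]),f(b[x'])\big).$$

The covariance vanishes unless $x$ and $x'$ share an index. For each fixed $x$, this has probability at most $4/k$. Bounding a covariance by the average of the two variances gives $\operatorname{Var}(Qf)\le\frac4k\operatorname{Var}f$.

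The operator $Q$ preserves constants and means, so the same bound holds for $Q^{\otimes N}$. Thus $\mathbb E_xf_B$ has variance at most $4/k$, and so does its conditional expectation $\mathbb E_x\bar f_A$. It follows that

$$\mathbb E_A|\mathbb E_x\bar f_A-\mu_W(L)|\le2s^2.\tag{8}$$

*The influences are small.* Let $\mathcal I(A)$ be the set of coordinates with degree-$\Delta$ influence at least $\tau$ on $\bar f_A$. Let $\mathcal J(B)$ be the set of those with influence at least $\tau/2$ on $f_B$. Both sets have size at most $n_0=2\Delta/\tau$. Since vertices are unordered multisets, permuting the blocks permutes these sets accordingly.

By convexity, if $i\in\mathcal I(A)$ then $\Pr[i\in\mathcal J(B)\mid A]\ge\tau/2$. Hence

$$\Pr[\mathcal I(A)\ne\emptyset]\le\frac{2N}\tau\Pr[1\in\mathcal I(A)\cap\mathcal J(B)].$$

Fix $A_2,\dots,A_N$, and define two functions on blocks:

$$y(a)=\mathbf 1[1\in\mathcal I(a,A_2,\dots,A_N)],\qquad z(b)=\Pr_{B_2,\dots,B_N}[1\in\mathcal J(b,B_2,\dots,B_N)].$$

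By symmetry, each of $\mathbb Ey$ and $\mathbb Ez$ has average at most $n_0/N$ over $A_2,\dots,A_N$.

We also need a bound on $\mathbb Ez$ for *every* choice of $A_2,\dots,A_N$. Condition on which $n$ of these blocks the perturbation replaces. A random block $b$ is exchangeable with these $n$ fresh blocks, so $1\in\mathcal J$ has conditional probability at most $n_0/(n+1)$. Since $n\sim\mathrm{Bin}(N-1,\eta)$, we obtain $\mathbb Ez\le n_0/(\eta N)$.

If block 1 is replaced, the event $1\in\mathcal I(A)\cap\mathcal J(B)$ has conditional probability $\mathbb Ey\cdot\mathbb Ez$. Otherwise Lemma 12 bounds its probability. Averaging over $A_2,\dots,A_N$ gives

$$\Pr[\mathcal I(A)\ne\emptyset]\le\frac2\tau\Big[2\chi n_0+(D+1)\Big(\frac{n_0^2}{\eta N}+N\gamma_0\Big)\Big].$$

Choose $\chi$ small, which fixes $D$. Then choose $q$ large, which fixes $N$. Finally choose $\gamma_0$ small. This makes the right side at most $s^2$.

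The same estimates hold for $\bar g_A$. So Fact 11 applies outside an event of probability $2s^2$, with error $s^2$. By (8), replacing the two means costs a further $4s^2$. □

*Proof of the No case of Theorem 6.* Take a partition with $\mu(S),\mu(T)\ge\zeta$. We may assume $w(L,R)+\lambda\mu(C)\le F_\lambda$, since otherwise $\nu_\lambda>F_\lambda$. So $w(L,R)$ and $\mu(C)$ are $O(s)$.

Let $l_j,c_j,r_j$ be the $\mu_W$-measures of $L,C,R$ in layer $j$. Apply Lemmas 13 and 14 with $p=\lambda$ in layer 1 and $p=\lambda/p_0$ in layer 2. By (7),

$$\sqrt{\kappa_1}\,I(\lambda)=p_0\sqrt{2\kappa_2}\,I(\lambda/p_0)=M.$$

Therefore

$$w(L,R)+\lambda\mu(C)\ge(1-o(1))\,F_\lambda\sum_j\pi_jl_jr_j-O(s^2).\tag{9}$$

The switching edges give

$$\sum_{j,j'}\pi_j\pi_{j'}(l_j+r_{j'}-1)_+\le w(L,R)/\sqrt s=O(\sqrt s).$$

Also,

$$l_jr_{j'}-l_jr_j\le(r_{j'}-r_j)_+\le(l_j+r_{j'}-1)_++c_j.$$

Averaging over $j$ and $j'$ yields

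$$\mu(S)\mu(T)=\mu(L)\mu(R)+\mu(C)\le\sum_j\pi_jl_jr_j+O(\sqrt s).$$

Substitute this in (9) and divide by $\mu(S)\mu(T)\ge\zeta^2$. This gives $\nu_\lambda\ge(1-o(1))F_\lambda$. □

### B.5. Proof of Theorem 3

Suppose that an algorithm attains $\xi=(1-\zeta)F_\lambda(\epsilon,\phi)/\sqrt{\ell(m)}$. Its output can be checked, so repetition makes its failure probability negligible. Let $(\hat\epsilon,\hat\phi)=(1-\zeta)(\epsilon,\phi)/\ell(m)$, so that $F_\lambda(\hat\epsilon,\hat\phi)=\xi/\sqrt{1-\zeta}$. Take an instance $H$ of Theorem 6 for this pair, with an accuracy $\hat\zeta$ that is sufficiently small in terms of $\zeta$ and $m$.

Repeat the following while the removed vertices have measure less than $\hat\zeta$. Run the algorithm on the remaining induced subgraph, with $w$ and $\mu$ rescaled by the same factor. If it finds no partition with $\nu_\lambda\le\xi$, answer No. Otherwise remove the smaller side. If the loop ends, answer Yes.

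In the Yes case, restrict the planted partition to the remaining vertices. Its ratios grow by a factor at most $1+O(\hat\zeta/m)$, and its first side stays within $O(\hat\zeta)$ of $m$; the constants here are absolute. So every call satisfies the promise, and we answer Yes.

In the No case, suppose that the loop ends after $n$ calls. Let call $i$ return $[S_i,T_i]$ on the vertex set $V_i$, with $S_i$ the smaller side. Put $L=\bigcup L_i$, $C=\bigcup C_i$ and $R=R_n$. Let $a=\sum_{i<n}\mu(S_i)<\hat\zeta$. The resulting partition has

$$\mu(S)=a+\mu(S_n)\ge\hat\zeta,\qquad\mu(T)\ge\mu(T_n)\ge1/3.$$

Since $R\subseteq R_i$ for every $i$,

$$w(L,R)+\lambda\mu(C)\le\xi\sum_i\frac{\mu(S_i)\mu(T_i)}{\mu(V_i)}\le\xi\Big(a+\frac{\mu(S_n)\mu(T)}{1-\hat\zeta}\Big).$$

Moreover, $a\le a\mu(T)+\hat\zeta\mu(S)\le a\mu(T)+3\hat\zeta\mu(S)\mu(T)$. Hence

$$\nu_\lambda\le(1+5\hat\zeta)\xi<(1-\hat\zeta)F_\lambda(\hat\epsilon,\hat\phi),$$

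which contradicts the No case. So the procedure decides the gap problem, contrary to SSEH. □

## C. Other Proofs

*Proof of Lemma 1.* From $I'=t$ and $t'=-1/I$ we get

$$h'=\frac Ip\Big(2t-\frac Ip\Big),\qquad h''=\frac2p\Big[\Big(\frac Ip-t\Big)^2-1\Big].$$

The quantity $I/p-t$ is the mean of $Z-t$ given $Z>t$. This conditional law has density proportional to $e^{-u^2/2-tu}$ on $u>0$, so its mean decreases in $t$. For $t\ge0$, the mean therefore lies in $(0,\sqrt{2/\pi}]$. Thus $h''<0$.

Also $h\le p(t+1)^2\to0$ as $p\to0$, and $h'(1/2)<0$. So the maximum is interior.

At $\lambda^*$ we have $t=I/p-t<1$. Hence $(I^2)''=2t^2-2<0$ on $[\lambda^*,1/2]$. The two pieces of $J$ have equal values and slopes at $\lambda^*$, because $h'(\lambda^*)=0$. Finally, $J\ge I^2$ because $h\le h^*$. □

*Proof of Corollary 4.* Note that $F_\lambda(x\delta^2,y\delta^2)=\delta F_\lambda(x,y)$. Part (b) is Theorem 3 with $m$ and $\zeta$ small.

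For (a), extend $F_\lambda=F_\lambda(x,y)$ continuously by $F_0=0$. By compactness, there are positive $\alpha_0<\alpha$ and $\beta_0<\beta$ with $\beta_0+\lambda\alpha_0\ge F_\lambda$ on $[0,1/2]$. Let $\lambda$ maximize $F_\lambda-\lambda\alpha_0$. It is interior, since $F_\lambda/\lambda\to\infty$ as $\lambda\to0$ and $F'_{1/2}=0$. So $F'_\lambda=\alpha_0$ and $F_\lambda-\lambda F'_\lambda\le\beta_0$. Apply Theorem 2 with this $\lambda$ and a small $\zeta$. □

*Proof of Corollary 7.* We have $F_\lambda^2=\frac4\pi\big(h(\lambda)\cdot\lambda\epsilon+4J(\lambda)\phi\big)$. Its maximum on the segment $\lambda\epsilon+\phi=\xi$ is $\Lambda(\lambda)^2\xi$.

For the algorithm, fix a large integer $n$. Apply Theorem 2 to the pairs given by $(\lambda\epsilon,\phi)=\frac\xi n(i,\ n+1-i)$ for $1\le i\le n$, and keep the best output. One of these pairs dominates the ratios of the optimal partition.

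For hardness, apply Theorem 3 with $m$ small, at a point of the segment with $\phi>0$ that is close to a maximizer. □

*Proof of Corollary 8.* The larger side of any partition has measure at least $1/2$. It has measure at least $1-m$ if the other side has measure at most $m$. So the promise on $q$ gives a $(2\epsilon,2\phi)$-partition in the first case and an $(\frac\epsilon{1-m},\frac\phi{1-m})$-partition in the second. Both versions of (a) now follow from the last sentence of Theorem 2, with $\lambda$ chosen as in Corollary 4.

For (b), recall that every output satisfies $\nu_\lambda\le2q_\lambda$. For small clusters, use $q\le\nu$ and Theorem 3 with a sufficiently small planted measure. This gives the threshold $F_\lambda/2$.

For unrestricted clusters, apply Theorem 3 with $m=1/2$ to the pair $(\epsilon,\phi)/(\frac12+2\zeta)$. For small $s$, both sides of the promised partition have measure at most $\frac12+2\zeta$, so it satisfies $q_V\le\epsilon$ and $q_E\le\phi$. Since $\ell(1/2)=2\ln2$, letting $\zeta\to0$ gives the threshold

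$$\frac12\cdot\frac{\sqrt2\,F_\lambda}{\sqrt{2\ln2}}=\frac{F_\lambda}{2\sqrt{\ln2}}.\qquad\square$$
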